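# A Short Proof of the Bregman Convergence Theorem for the Difference-of-Convex Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Faust, Fawzi and Saunderson (2023) bounds a sum of two Bregman divergences along the iterates of the difference-of-convex algorithm, and rewrites that sum using convex conjugates. We prove the full theorem by subtracting the same linear function from both convex components. Two consecutive iterates then become minimizers, one of each component, and each of the four divergences in the theorem is a function value minus a minimum. The proof consists of one regrouping and one substitution, and cites no outside result. The standard sublinear and linear rates follow in a few lines each.

## 1 INTRODUCTION

Let $f_1,f_2:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be convex, and suppose that we wish to minimize

$$F(x)=f_1(x)-f_2(x). \tag{1}$$

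Starting from $x^0\in\operatorname{int}\operatorname{dom}f_2$, the difference-of-convex algorithm (DCA) computes

$$x^{k+1}\in\operatorname*{argmin}_{x\in\operatorname{int}\operatorname{dom}f_2}\ f_1(x)-\langle\nabla f_2(x^k),x\rangle. \tag{2}$$

Faust et al. (2023, Theorem 5) show that a sum of two Bregman divergences, generated by $f_1$ and $f_2$, is $O(1/N)$ at one of the first $N$ steps. When $f_1$ is differentiable, they also express this sum through divergences of the conjugates $f_1^*$ and $f_2^*$. From these two statements they derive several Euclidean convergence rates.

### 1.1 Contributions

We prove both statements under the original hypotheses. The proof rests on the observation that a DCA step moves from a minimizer of $f_2-\langle v,\cdot\rangle$ to a minimizer of $f_1-\langle v,\cdot\rangle$, where $v=\nabla f_2(x^k)$. This simplifies the analysis in three places.

- The descent identity becomes a regrouping of four numbers.
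- One substitution gives both conjugate expressions. No separate duality rule for Bregman divergences is needed.
- The rate for smooth functions no longer relies on the duality between smoothness and strong convexity. It also comes out with the constant that Abbaszadehpeivasti et al. (2021) obtained with computer assistance.

The published proof is already short, so the saving on the theorem itself is modest. The identities involved are known, and the final averaging step is unchanged. Our contribution is a more direct route to those identities. Section 3.1 describes the closest earlier arguments.

## 2 PRELIMINARIES

We fix notation and hypotheses, and then describe a single step of the algorithm.

### 2.1 Convex Analysis

Let $f$ be a proper convex function, with conjugate $f^*(w)=\sup_x\{\langle w,x\rangle-f(x)\}$. The relation $w\in\partial f(x)$ means that $x$ minimizes $f-\langle w,\cdot\rangle$. In other words, $x$ attains the supremum defining $f^*(w)$, which is Fenchel's equality:

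$$f(x)=\langle w,x\rangle-f^*(w)\qquad\text{for } w\in\partial f(x). \tag{3}$$

For $v\in\partial f(y)$, the Bregman divergence is

$$D_f^v(x|y)=f(x)-f(y)-\langle v,x-y\rangle. \tag{4}$$

The superscript may be omitted when $v=\nabla f(y)$. The notation $D_{f^*}^x(\cdot|w)$ is legitimate whenever $w\in\partial f(x)$. Indeed, (3) gives $f^*(u)\ge\langle u,x\rangle-f(x)=f^*(w)+\langle x,u-w\rangle$ for all $u$, so $x\in\partial f^*(w)$.

### 2.2 Running Assumptions

Write $U=\operatorname{int}\operatorname{dom}f_2$. Our hypotheses are those of Faust et al. (2023):

1. The set $\operatorname{dom}f_1$ meets $U$ and is contained in $\operatorname{dom}f_2$.
2. The function $F$ equals $+\infty$ outside $\operatorname{dom}f_2$, and $F_*:=\inf F$ is finite.
3. The function $f_2$ is differentiable on $U$.
4. Each gradient of $f_2$ on $U$ is a subgradient of $f_1$ at some point of $U$.

### 2.3 A DCA Step Joins Two Minimizers

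For a fixed step $k$, put

$$v=\nabla f_2(x^k),\qquad h_i=f_i-\langle v,\cdot\rangle\quad(i=1,2).$$

Then

$$F=h_1-h_2,\qquad x^{k+1}\text{ minimizes }h_1,\qquad x^k\text{ minimizes }h_2. \tag{5}$$

Both minima are over $\mathbb{R}^n$ and are finite. For $h_2$, this is the statement $v\in\partial f_2(x^k)$. For $h_1$, it is the update (2), since by Assumption 4 the global minimum of $h_1$ is attained in $U$.

## 3 DCA GUARANTEES FOR GENERAL DC FUNCTIONS

We first review the known proofs. We then prove the main theorem and deduce its usual consequences. Convexity of $F$ is never assumed.

### 3.1 Existing Proofs

Faust et al. (2023) state the descent identity (8) below in Bregman form and sum it. For the conjugate form they use the duality rule $D_f(x|y)=D^x_{f^*}(\nabla f(y)|\nabla f(x))$ in two chains of equalities, one for each component. Bonet et al. (2026, Section 3.2) extend the descent identity to Wasserstein space, and point out that the averaging step holds for any sequence. Gratton and Toint (2026) give a short proof of a Euclidean rate, assuming that $f_1$ is strongly convex and $f_2$ is smooth.

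The closest work is that of Oikonomidis et al. (2025). In a framework of generalized convexity, they describe the decrease of $F$ by primal and dual gap functions defined through conjugates. Their Section 6.1 converts these gaps into Bregman divergences. For the ordinary DCA, their gaps equal the quantities $h_i(x)-\min h_i$ used here. Our proof of the inequality uses no conjugates, which enter only where the statement itself contains them.

Two older ideas also underlie the argument. The number $\min h_1-\min h_2=f_2^*(v)-f_1^*(v)$ is the value of Toland's dual objective, which Tao and An (1997) place between consecutive values of $F$. Subtracting a linear function to turn a given point into a minimizer is a textbook device; see the proof of Theorem 2.1.5 in Nesterov (2004).

### 3.2 Main Theorem and Its Consequences

**Theorem 1** (Faust et al., 2023, Theorem 5). *For every $N\ge1$, the iterates (2) satisfy*

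$$\min_{0\le k\le N-1}\Big\{D_{f_1}^{\nabla f_2(x^k)}(x^k|x^{k+1})+D_{f_2}(x^{k+1}|x^k)\Big\}\le\frac{F(x^0)-F(x^N)}{N}. \tag{6}$$

*When $f_1$ is differentiable, the $k$th expression in braces is also equal to*

$$D_{f_1^*}^{x^k}\big(\nabla f_2(x^k)\,|\,\nabla f_1(x^k)\big)+D_{f_2^*}^{x^{k+1}}\big(\nabla f_1(x^{k+1})\,|\,\nabla f_2(x^{k+1})\big). \tag{7}$$

*Proof.* Fix $k$, and take $v,h_1,h_2$ as in Section 2.3. Since $F=h_1-h_2$,

$$F(x^k)-F(x^{k+1})=\big[h_1(x^k)-h_1(x^{k+1})\big]+\big[h_2(x^{k+1})-h_2(x^k)\big]. \tag{8}$$

By definition (4), the brackets are the two divergences in (6). The smallest of the first $N$ decrements of $F$ is at most their mean, which proves (6).

By (5), each bracket has the form $h_i(x)-\min h_i$, where $(i,x)$ is $(1,x^k)$ or $(2,x^{k+1})$. Substituting $\min h_i=-f_i^*(v)$, and (3) with $w=\nabla f_i(x)$, gives

$$h_i(x)-\min h_i=\langle w-v,x\rangle-f_i^*(w)+f_i^*(v)=D_{f_i^*}^x(v|w). \tag{9}$$

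These are the two terms of (7), because $v=\nabla f_2(x^k)=\nabla f_1(x^{k+1})$ by (5). $\square$

**Remark 1.** The hypotheses allow $f_1(x^0)=+\infty$. In that case both sides of (8) are $+\infty$ for $k=0$, and (6) is trivial. All other values of $f_1$ and $f_2$ at the iterates are finite.

**Remark 2.** Differentiability serves only to name the subgradients. The same proof applies to any $v\in\partial f_2(x^k)\cap\partial f_1(x^{k+1})$, and (9) holds for any $w\in\partial f_i(x)$. Neither function needs to be closed.

From now on, let $a_k$ and $b_{k+1}$ denote the first and second brackets in (8). They are nonnegative by (5), and

$$F(x^k)-a_k=F(x^{k+1})+b_{k+1}. \tag{10}$$

**Recovering the rate for strongly convex components.** Suppose that $f_i-\frac{\mu_i}{2}\|\cdot\|_2^2$ is convex, where $\mu_i\ge0$ and $\mu_1+\mu_2>0$. Then $h_i$ exceeds its minimum by at least $\mu_i/2$ times the squared distance to a minimizer. Hence $a_k+b_{k+1}\ge\frac{\mu_1+\mu_2}{2}\|x^{k+1}-x^k\|_2^2$, and (6) gives the bound of Tao and An (1997, Proposition 2):

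$$\min_{0\le k<N}\|x^{k+1}-x^k\|_2^2\le\frac{2(F(x^0)-F_*)}{(\mu_1+\mu_2)N}.$$

**Recovering the rate for smooth components.** Suppose that $f_i$ has an $L_i$-Lipschitz gradient on $\mathbb{R}^n$, where $L_i>0$. The descent lemma (Nesterov, 2004, Lemma 1.2.3) states that

$$h_i(y)\le h_i(x)+\langle\nabla h_i(x),y-x\rangle+\tfrac{L_i}{2}\|y-x\|_2^2.$$

Taking $y=x-\nabla h_i(x)/L_i$ gives $h_i(x)-\min h_i\ge\|\nabla h_i(x)\|_2^2/(2L_i)$. Since $\nabla h_1(x^k)=\nabla F(x^k)$ and $\nabla h_2(x^{k+1})=-\nabla F(x^{k+1})$, we get

$$a_k\ge\frac{\|\nabla F(x^k)\|_2^2}{2L_1},\qquad b_{k+1}\ge\frac{\|\nabla F(x^{k+1})\|_2^2}{2L_2}.$$

Summing (10) over $0\le k\le N$ and discarding $b_{N+1}$ yields $\sum_{k=0}^Na_k+\sum_{k=1}^Nb_k\le F(x^0)-F_*$. Therefore

$$\min_{0\le k\le N}\|\nabla F(x^k)\|_2^2\le\frac{2L_1L_2\,(F(x^0)-F_*)}{(L_1+L_2)N+L_2}.$$

This is Corollary 3.1(iii) in the arXiv version of Abbaszadehpeivasti et al. (2021). Faust et al. (2023) quote that result with $\max(L_1,L_2)$ in place of the last $L_2$, and derive a version with denominator $(L_1+L_2)N$. For tight rates under further curvature assumptions, see Rotaru et al. (2024).

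**Recovering the Frank–Wolfe gap bound.** For every $x$,

$$f_1(x^k)-f_1(x)-\langle\nabla f_2(x^k),x^k-x\rangle=h_1(x^k)-h_1(x)\le a_k.$$

By (6), some $k<N$ has $a_k\le(F(x^0)-F_*)/N$. This gives Corollary 3.2 of Yurtsever and Sra (2022).

### 3.3 DC PL Inequalities

The linear rate under a DC Polyak–Łojasiewicz (PL) inequality can be read from the two sides of (10). Oikonomidis et al. (2025, Section 6) likewise derive it from their gap functions.

**Corollary 1** (Faust et al., 2023, Lemma 1). *Let $f_1,f_2$ be differentiable and let $\eta_1,\eta_2\ge0$. Suppose that every $x$ with $F(x)\le F(x^0)$ satisfies*

$$\eta_1(F(x)-F_*)\le D^x_{f_1^*}(\nabla f_2(x)|\nabla f_1(x)),\qquad \eta_2(F(x)-F_*)\le D^x_{f_2^*}(\nabla f_1(x)|\nabla f_2(x)).$$

*Then, for every $k\ge0$,*

$$F(x^{k+1})-F_*\le\frac{1-\eta_1}{1+\eta_2}\,(F(x^k)-F_*).$$

*Proof.* By (10), the iterates stay in the given sublevel set. By (9), the hypotheses give $a_k\ge\eta_1(F(x^k)-F_*)$ and $b_{k+1}\ge\eta_2(F(x^{k+1})-F_*)$. Hence

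$$(1+\eta_2)(F(x^{k+1})-F_*)\le F(x^{k+1})+b_{k+1}-F_*=F(x^k)-a_k-F_*\le(1-\eta_1)(F(x^k)-F_*).\qquad\square$$

## 4 CONCLUSION AND FURTHER COMMENTS

After a common linear term is removed, a DCA step lowers the first component to its minimum and raises the second component from its minimum. The decrease of $F$ is the sum of these two changes. The primal and conjugate divergences in Theorem 1 are two ways of writing the same pair of numbers, and each rate above follows from a lower bound on that pair.
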